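# Approximate Local Search Relative to the Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear combinatorial minimization problem with $n$ elements, nonnegative costs, and neighborhoods that do not depend on the costs. Orlin, Punnen, and Schulz showed that $O(\varepsilon^{-1}n^2\log n)$ calls to an improvement oracle yield a solution that no neighbor improves by more than $\varepsilon$ times that neighbor's cost. We strengthen the guarantee and reduce the number of calls. For $0<\varepsilon\le1$, we use $O(\varepsilon^{-1}n^2(\log\log n)^2/\log n)$ calls to the same oracle. No neighbor improves our solution by more than $\varepsilon$ times that neighbor's excess over the unknown global optimum, nor by more than $\varepsilon$ times the progress made since the start. This guarantee is unaffected by adding a constant to the objective. For $2^{-n/10}\le\varepsilon\le1/10$, every randomized oracle algorithm that achieves it needs $n^{2-o(1)}/\varepsilon$ calls. If in addition $\varepsilon\le2^{-n/20}$, the same lower bound holds for the original guarantee.

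## 1. Introduction

An instance of a *linear combinatorial optimization problem* consists of a family $\mathcal F$ of feasible subsets of $E=\{1,\dots,n\}$ and a vector $c$ of nonnegative integer costs. One seeks to minimize $c(S)=\sum_{e\in S}c_e$ over $\mathcal F$, and we write $c^*$ for the minimum. Each $S\in\mathcal F$ has a *neighborhood* $N(S)\subseteq\mathcal F$, which contains $S$, does not depend on $c$, and may be exponentially large.

We are given a starting solution $S^0$ and an oracle IMPROVE. On input $S\in\mathcal F$ and a nonnegative rational vector $c'$, the oracle either returns some $S'\in N(S)$ with $c'(S')<c'(S)$, or answers "Yes" to report that $S$ is locally optimal for $c'$. We have no control over which better neighbor it returns. Throughout, $n\ge4$, $0<\varepsilon\le1$, and logarithms are binary.

Finding a local optimum is PLS-complete for many natural neighborhoods (see Johnson, Papadimitriou, and Yannakakis 1988 for this class). Orlin, Punnen, and Schulz (2004) therefore asked for an *ε-local optimum*, that is, a solution $S$ with
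$$c(S)-c(S')\le\varepsilon\,c(S')\qquad\text{for all }S'\in N(S).\tag{1.1}$$
Their main result, Theorem 2.3, finds one with $O(\varepsilon^{-1}n\min\{n\log n,\log c(S^0)\})$ calls to IMPROVE.

The strength of (1.1) depends on where the objective has its zero. Adding a constant to all edge lengths of a traveling salesperson instance changes no comparison between tours, yet a large enough constant makes every tour satisfy (1.1). Likewise, if the instances of interest have all their reasonable solutions within one percent of $c^*$, then (1.1) with $\varepsilon=0.01$ cannot tell these solutions apart.

We measure the error against cost differences instead. Call $S$ an *intrinsic ε-local optimum*, for the start $S^0$, if
$$c(S)-c(S')\le\varepsilon\,\min\{\,c(S')-c^*,\ c(S^0)-c(S)\,\}\qquad\text{for all }S'\in N(S).\tag{1.2}$$
The first term says that (1.1) holds for the objective $c(\cdot)-B$, simultaneously for every lower bound $B\le c^*$. The second says that $S$ is also approximately locally optimal for maximizing the savings over $S^0$. Condition (1.2) involves $c^*$, which is in general NP-hard to compute or even to approximate. Nevertheless, it can be met in polynomial time.

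**Related Work.** Insisting on invariance under affine changes of the objective is the idea behind differential approximation, where it is applied to global guarantees (see Ausiello and Paschos 2005). We know of no earlier scheme that achieves (1.2) for general neighborhoods.

A neighborhood is *exact* if, for all nonnegative costs, local optima are global optima. Grötschel and Lovász (1995) and Schulz, Weismantel, and Ziegler (1995) proved that polynomially many calls then suffice for exact optimization. The geometric scaling method of Schulz and Weismantel (2002), developed further by Le Bodic et al. (2018), does this by charging a uniform penalty for each changed element. Deza and Pokutta (2026) recently bounded its number of augmentations by $5n^2\ln n$ and gave instances with $\Omega(n^{3/2})$ augmentations.

Our algorithm builds on geometric scaling, but its penalties grow on elements that enter the solution often. Penalties with memory are familiar from guided local search (Voudouris and Tsang 1999), and we analyze ours in the manner of online covering (Alon et al. 2009). The counting arguments adapt a lemma of Goemans (see Radzik 1993), which Orlin et al. also use, and the random restriction argument of Katz and Trevisan (2000) for locally decodable codes. The costs in our lower bound come from the sphere construction of Behrend (1946), used much as in matching vector codes (Dvir, Gopalan, and Yekhanin 2011).

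**Our Results.** Section 2 shows that an intrinsic ε-local optimum can be found with
$$O\Big(\frac n\varepsilon\,\min\Big\{\frac{n(\log\log n)^2}{\log n},\ \log\big(c(S^0)-c^*+2\big)\Big\}\Big)$$
calls. Thus the theorem of Orlin et al. holds with (1.2) in place of (1.1), with the initial gap in place of the initial cost, and with a cost-independent bound that is smaller by a factor of $(\log n/\log\log n)^2$. The search is also monotone: every move lowers the true cost.

Section 3 shows that the cost-independent bound is optimal up to a factor of $n^{o(1)}$ for $2^{-n/10}\le\varepsilon\le1/10$. This holds even for randomized algorithms that also have a membership oracle. For the weaker condition (1.1) we prove the same lower bound only when $2^{-n/10}\le\varepsilon\le2^{-n/20}$, and we make no claim of optimality for (1.1) at larger $\varepsilon$.

Section 4 treats exact neighborhoods, for which the algorithm finds a global optimum with $o(n^2)$ calls. It also covers maximization, costs of arbitrary sign, and moves of bounded size.

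## 2. A Fully Polynomial-Time Scheme for Intrinsic ε-Local Optima

The algorithm works in phases, each of which runs local search with penalties of a certain magnitude. A phase that reaches a local optimum certifies that no neighbor is much better. If the next phase then makes a great deal of progress, the certified solution must have been far from $c^*$, so its error is small relative to its gap. The algorithm returns that solution. The cheaper solution found afterwards is the witness for (1.2).

Let $m:=\lceil 6(1+\varepsilon)/\varepsilon\rceil$. For integers $a\ge0$ and $0\le b<m$, put $\varphi(am+b):=2^a(1+b/m)$. For every integer $t\ge0$,
$$\varphi(t)\ge2^{t/m},\qquad \varphi(t+1)\le\Big(1+\frac1m\Big)\varphi(t),\qquad \varphi(\max\{t-m,0\})\le\frac{\varphi(t)+1}2.\tag{2.1}$$
Each element has an integer counter $h_e\ge0$, and we set $W(h):=\sum_e\varphi(h_e)$. For $S\in\mathcal F$ and $\mu\ge0$, define the nonnegative vector $p=p[S,\mu,h]$ by
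$$p_e:=\begin{cases}\max\{c_e-\mu,0\}&\text{if }e\in S,\\ c_e+\mu\varphi(h_e)&\text{if }e\notin S.\end{cases}$$
Clearly
$$\|p-c\|_1\le\mu W(h).\tag{2.2}$$

A *move* is a pair $(S,S')$ with $S'\in N(S)$, and its *gain* is $g=c(S)-c(S')$. Suppose that $p(S')<p(S)$. Then some $e\in S\setminus S'$ has $p_e>0$, and hence $p_e=c_e-\mu$. It follows that
$$g>\mu+\mu\sum_{e\in S'\setminus S}\varphi(h_e).\tag{2.3}$$

For $h=0$, the difference $p(S)-p(S')$ is nonincreasing in $\mu$ and is at least $g-n\mu$. The *level* of a move with $g>0$ is the largest integer $\ell$ for which $S'$ is cheaper than $S$ under $p[S,2^\ell,0]$. It satisfies
$$2^\ell<g\le n2^{\ell+1}.\tag{2.4}$$

Figure 1 states the algorithm. The variables $S$, $\bar S$, and $h$ are global, and $2^{-\infty}:=0$. We call $i$ the *index* of Phase$(i)$. Step 2 raises the index until a phase reaches a local optimum. Steps 3–5 then lower it, with Step 4 skipping indices at which nothing would happen.

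> **Phase$(i)$:**
>
> (a) Set $\bar S:=S$ and $h_e:=\max\{h_e-m,0\}$ for all $e$.
>
> (b) Call IMPROVE$(S,p[S,2^i,h])$. If the answer is "Yes", return *short*. Otherwise let $S'$ be the answer.
>
> (c) If $c(\bar S)-c(S')\ge mn2^i$, set $S:=S'$ and return *long*.
>
> (d) Increase $h_e$ by one for all $e\in S'\setminus S$, set $S:=S'$, and go to (b).
>
> **Step 1:** Set $h:=0$ and $Z:=\emptyset$. Call IMPROVE$(S^0,c)$. If the answer is "Yes", output $S^0$ and stop. Otherwise let $S$ be the answer.
>
> **Step 2:** Set $i:=\big\lfloor\log\frac{c(S^0)-c(S)}{mn}\big\rfloor$ and run Phase$(i)$. If it is long, repeat Step 2.
>
> **Step 3:** If $h\ne0$, set $i:=i-1$ and go to Step 5.
>
> **Step 4:** Let $z:=\max\{\ell\in Z:\ell<i\}$, or $z:=-\infty$ if there is no such $\ell$. Call IMPROVE$(S,p[S,2^{z+1},0])$. If it returns $S'$, add the level of $(S,S')$ to $Z$, leave $S$ unchanged, and repeat Step 4. If it answers "Yes" and $z=-\infty$, output $S$ and stop. Otherwise set $i:=z$.
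>
> **Step 5:** Run Phase$(i)$. If it is long, output $\bar S$ and stop. Otherwise go to Step 3.

FIGURE 1. Algorithm **Intrinsic Local Search**

The moves made in line (d) are called *ordinary*. By (2.3), every move of Phase$(i)$ gains more than $2^i$. By line (c), the ordinary moves of that phase gain less than $mn2^i$ in total.

**Lemma 2.1.** *At all times $W(h)\le3n$. The indices strictly increase in Step 2 and strictly decrease thereafter. Every phase satisfies $c(S^0)-c(\bar S)\ge mn2^i$.*

*Proof.* Initially $W=n$. If $W\le3n$ when a phase begins, then (2.1) gives $W\le2n$ after line (a). By (2.1) and (2.3), an ordinary move of gain $g$ raises $W$ by at most $g/(m2^i)$. So the rest of the phase adds less than $n$.

A phase in Step 2 begins with $c(S^0)-c(\bar S)\ge mn2^i$ by the choice of $i$. If the phase is long, it ends with $c(S^0)-c(S)\ge2mn2^i$, so the next index is larger. After Step 2, both $i$ and $c(S)$ only decrease. □

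We prove correctness first, in a form that will be useful again in Section 4. Termination follows from the count of oracle calls below.

**Theorem 2.2.** *The output $S^\varepsilon$ is a local optimum for some vector $c'\ge0$ with*
$$\|c'-c\|_1\le\frac{\varepsilon}{1+\varepsilon}\min\{c(S^\varepsilon)-c^*,\ c(S^0)-c(S^\varepsilon)\}.\tag{2.5}$$
*In particular, $S^\varepsilon$ is an intrinsic ε-local optimum.*

*Proof.* If the algorithm stops in Step 1 or Step 4, take $c'=c$. Otherwise $S^\varepsilon=\bar S$ for a long phase of Step 5, say with index $i$. The last call before this phase was made at $S^\varepsilon$ with $\mu=2^{i+1}$, and it was answered "Yes". Let $c'$ be the vector used in that call. By (2.2) and Lemma 2.1, $\|c'-c\|_1\le6n2^i$.

Both terms of the minimum in (2.5) are at least $mn2^i$: the first because the phase is long, and the second by Lemma 2.1. Since $6/m\le\varepsilon/(1+\varepsilon)$, we obtain (2.5).

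Now let $S'\in N(S^\varepsilon)$ and $g=c(S^\varepsilon)-c(S')$. Local optimality for $c'$ gives $g\le\|c'-c\|_1$. Hence $g\le\varepsilon(c(S^0)-c(S^\varepsilon))$ and $(1+\varepsilon)g\le\varepsilon(g+c(S')-c^*)$. These two inequalities are (1.2). □

We turn to the number of calls. A positive number has *scale* $j$ if it lies in $[2^j,2^{j+1})$, and the scale of a move is that of its gain. Let $J$ be the set of scales of the moves $(S,S')$ with $c(S')<c(S)\le c(S^0)$. If $J$ is empty, the algorithm stops after one call, so we assume that it is not.

Let $\mathcal H_j$ be the family of all sets $P\cup Q$, where $P,Q\subseteq E$ are disjoint and $c(P)-c(Q)$ has scale $j$. It contains $S\triangle S'$ for every move of scale $j$. Its fractional packing number is
$$\nu_j:=\max\Big\{\sum_{H\in\mathcal H_j}x_H:\ x\ge0,\ \sum_{H\ni e}x_H\le1\text{ for all }e\Big\}.$$
If $\mathcal H_j\neq\emptyset$, then $1\le\nu_j\le n$. By linear programming duality, there is $y\in[0,1]^E$ with $y(E)=\nu_j$ and $y(H)\ge1$ for all $H\in\mathcal H_j$. The algorithm does not compute any of these objects.

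The next two lemmas apply to every finite initial segment of a run, so they also prove termination. The first shows what the counters accomplish: there can be many moves of a given scale only if such moves can be spread over many elements.

**Lemma 2.3.** *For $j\in J$, there are $O(m\nu_j\log(4n/\nu_j))$ ordinary moves of scale $j$.*

*Proof.* We count separately in Step 2 and in Step 5. Within either step, the indices are strictly monotone. Write $\nu=\nu_j$ and $s=\lceil\log(n/\nu)\rceil$.

A move of scale $j$ can occur only in a phase with index $i\le j$. The ordinary moves in phases with $i\le j-s$ gain less than $2mn2^{j-s}\le2m\nu2^j$ in total, so fewer than $2m\nu$ of them have scale $j$.

The phases with $j-s<i\le j$ form a stretch of at most $s$ consecutive phases. Let $h^*$ be the counter vector at the end of this stretch. During the stretch, line (a) subtracts at most $ms$ from each counter. Hence at most $h_e^*+ms$ ordinary moves bring $e$ into the solution, and at most $s$ other moves do so. Entries and exits alternate, so $e$ is changed by at most $2h_e^*+2(m+1)s+1$ moves.

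Take $y$ as above. Each move of scale $j$ changes a set of $y$-weight at least one. The number of such moves in the stretch is therefore at most
$$2\sum_ey_eh_e^*+\big(2(m+1)s+1\big)\nu .$$
Finally, (2.1), the concavity of the logarithm, and $y_e\le1$ give
$$\sum_ey_eh^*_e\le m\sum_ey_e\log\varphi(h_e^*)\le m\nu\log\frac{W(h^*)}\nu\le m\nu\log\frac{3n}\nu.\qquad\square$$

**Lemma 2.4.** *Every phase index and every element of $Z$ lies within distance $O(\log(mn))$ of $J$. There are $O(|J|\log(mn))$ calls that do not result in an ordinary move.*

*Proof.* For the elements of $Z$, and hence for indices chosen in Step 4, the first claim follows from (2.4).

Consider an index chosen in Step 2. Let $G=c(S^0)-c(S)$ at that moment, and let $g$ be the gain of the latest move. The first time, $G=g$. After a long phase with index $i'$, we have $g>2^{i'}$ and $G<2mn2^{i'}+mn2^{i'}+g$. In either case $g\le G<4mng$. So the new index is within $O(\log(mn))$ of the scale of $g$.

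Consider an index $i$ chosen in Step 3. Counters never exceed $m\log(3n)$, and every phase lowers the positive ones by $m$ or to zero. Since $h\ne0$, the latest ordinary move was made in one of the last $\log(6n)$ phases. Moreover, $h$ has been nonzero ever since, so Step 4 has not been executed since that move. There are two cases.

- If the move was made in Step 2, then $i$ is at most $\log(6n)$ below the last index of Step 2.
- If it was made in Step 5, its phase had an index $i'$ with $i<i'\le i+\log(6n)$, and its gain lies between $2^{i'}$ and $mn2^{i'}$.

This proves the first claim. By Lemma 2.1, there are thus $O(|J|\log(mn))$ phases. Each has at most one call that does not result in an ordinary move.

It remains to count the calls in Step 4. Each "Yes" there is followed by a phase or by termination. Step 4 is entered only after a short phase that ended with $h=0$, so $S$ is locally optimal for $p[S,2^i,0]$. A neighbor returned in Step 4 therefore has a level strictly between $z$ and $i$. By the choice of $z$, this level is not yet in $Z$. The number of such answers is thus $|Z|=O(|J|\log(mn))$. □

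The function $\nu\mapsto\nu\log(4n/\nu)$ increases on $[1,n]$ from $\log(4n)$ to $2n$. The two lemmas therefore bound the total number of calls by
$$O\Big(m\sum_{j\in J}\nu_j\log\frac{4n}{\nu_j}\Big).\tag{2.6}$$
To make this independent of $c$, we show that few scales can have a large packing number. We start with a version of Goemans's lemma for sparse vectors, proved by the usual determinant argument.

**Lemma 2.5.** *Let $R\subseteq E$ and $k\ge1$. For at most $2|R|\log(3k)$ values of $j$ does $\mathcal H_j$ contain a subset of $R$ with at most $k$ elements.*

*Proof.* Suppose that such values exist, and keep those of the more frequent parity. They yield vectors $v_1,\dots,v_t\in\{0,\pm1\}^R$, each with at most $k$ nonzero entries, such that the system
$$(v_a-2v_{a+1})\cdot x\ge0\quad(1\le a<t),\qquad v_t\cdot x=1$$
is solved by a positive multiple of the restriction of $c$ to $R$.

The rows of this system are integral and have Euclidean norm at most $3\sqrt k$, and its right-hand side is a unit vector. Apply Cramer's rule to a nonsingular square subsystem that determines a point $x$ of a minimal face. Each nonzero coordinate of $x$ is, up to sign, a minor of order at most $|R|-1$ divided by a nonzero integer. By Hadamard's inequality, $\|x\|_\infty\le(3\sqrt k)^{|R|-1}$. Consequently
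$$2^{t-1}\le v_1\cdot x\le k(3\sqrt k)^{|R|-1},$$
which gives $t\le|R|\log(3k)$. □

**Lemma 2.6.** $\displaystyle\sum_{j\in J}\nu_j\log\frac{4n}{\nu_j}=O\Big(\frac{n^2(\log\log n)^2}{\log n}\Big)$.

*Proof.* Fix an integer $k\ge1$, and call a set *small* if it has at most $2k$ elements. Suppose that $\nu_j\ge n/k$. An optimal packing has $\sum_Hx_H|H|\le n$, so the small members of $\mathcal H_j$ carry weight at least $n/(2k)$. Take a maximal family of pairwise disjoint small members. Its union meets every small member and hence has at least $n/(2k)$ elements. The family thus consists of at least $n/(4k^2)$ sets.

Put each element into a random set $R$ independently with probability
$$\theta:=\min\{1,(4k^2/n)^{1/(2k)}\}\le2n^{-1/(2k)}.$$
Each set of the family lies in $R$ with probability at least $\theta^{2k}$, independently of the others. So $R$ contains one of them with probability greater than $1/2$. Taking expectations in Lemma 2.5, we obtain
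$$|\{j:\nu_j\ge n/k\}|\le4\theta n\log(6k)\le8n^{1-1/(2k)}\log(6k).$$

Now group the scales according to $n/k\le\nu_j<2n/k$, for $k=1,2,4,\dots$. With $\lambda=\log n$, the sum in the lemma is at most
$$16n^2\sum_{k=1,2,4,\dots}\frac{\log^2(6k)}k\,2^{-\lambda/(2k)}.$$
The terms with $k\ge\lambda$ add up to $O(\log^2(6\lambda)/\lambda)$. Those with $k<\lambda$ add up to at most
$$\frac{\log^2(6\lambda)}{\lambda}\sum_k\frac\lambda k\,2^{-\lambda/(2k)},$$
and the last sum is bounded by a constant because $k$ runs through powers of two. □

We can now state the main result.

**Theorem 2.7.** *Algorithm Intrinsic Local Search finds an intrinsic ε-local optimum with*
$$O\Big(\frac n\varepsilon\,\min\Big\{\frac{n(\log\log n)^2}{\log n},\ \log\big(c(S^0)-c^*+2\big)\Big\}\Big)$$
*calls to* IMPROVE. *All queries are nonnegative vectors whose entries have $O(\log(n\|c\|_\infty/\varepsilon))$ bits. The remaining work is polynomial in the input size and $1/\varepsilon$.*

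*Proof.* Correctness is Theorem 2.2. Since $m=O(1/\varepsilon)$, the first bound follows from (2.6) and Lemma 2.6. For the second, note that every term of the sum in (2.6) is at most $2n$, and that integrality gives $J\subseteq[0,\log(c(S^0)-c^*)]$.

The bound on the numbers follows from the first claim of Lemma 2.4 and from $\varphi(h_e)\le3n$. Between calls, the algorithm only updates counters and penalties and searches $Z$, or computes a level by testing the $O(\log n)$ candidates allowed by (2.4). □

**Corollary 2.8.** *Suppose that a starting solution can be found, and* IMPROVE *can be implemented, in polynomial time. Then an intrinsic ε-local optimum can be computed in time polynomial in the input size and $1/\varepsilon$.*

This covers all the linear PLS problems with cost-independent neighborhoods to which the scheme of Orlin et al. applies.

## 3. Negative Results

We now show that the exponent two and the factor $1/\varepsilon$ in Theorem 2.7 are simultaneously necessary. An *oracle algorithm* knows $c$, $S^0$, and $\varepsilon$, and has access to IMPROVE and to a membership oracle for $\mathcal F$. It may use randomness, unlimited computation, and query vectors of any sign.

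**Theorem 3.1.** *Let $n$ be sufficiently large and $2^{-n/10}\le\varepsilon\le1/10$. Suppose that, on every instance with $n$ elements, an oracle algorithm finds with probability at least $1/2$ a solution $S$ such that*
$$c(S)-c(S')\le\varepsilon\,(c(S')-c^*)\qquad\text{for all }S'\in N(S).\tag{3.1}$$
*Then its worst-case number of calls is at least*
$$\frac{n^2}{\varepsilon}\,2^{-O((\log n)^{2/3}\log\log n)}.$$
*If $\varepsilon\le2^{-n/20}$, the same holds with (1.1) in place of (3.1).*

The proof needs weights with many disjoint moves at each of many scales.

**Lemma 3.2.** *For every sufficiently large $u$, there are a set $U$ with $|U|\le u$, nonnegative integer weights $w$ on $U$, and positive integers $\gamma,L,\rho\le u$ with the following properties.*

1. *$L,\rho\ge u\,2^{-O((\log u)^{2/3}\log\log u)}$ and $w(U)\le u\gamma2^L$.*
2. *For each $\ell\in\{0,\dots,L-1\}$, there are $2\rho$ pairwise disjoint nonempty sets $P_{\ell,s},Q_{\ell,s}\subseteq U$, $s=1,\dots,\rho$, with $w(P_{\ell,s})-w(Q_{\ell,s})=\gamma2^\ell$.*

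*Proof.* Let $r$ be the largest integer with $(2r^22^r)^{r^2+1}\le u$. Then $\log u=r^3+O(r^2\log r)$. Put $d=r^2$, choose a prime $q$ with $d2^r<q\le2d2^r$, and set
$$U=\mathbb F_q^{d+1},\qquad\gamma=q^r,\qquad\rho=q^{d-r}\ge2^{r^3-r^2}.$$
The squared Euclidean norm takes at most $d4^r$ values on $\{0,\dots,2^r-1\}^d$. This grid therefore contains distinct points $a_0,\dots,a_{L-1}$ of equal norm, with $L\ge2^{r^3-2r}/d$. The numbers $|U|,\gamma,L,\rho$ are at most $u$, and $L$ and $\rho$ are as large as claimed.

Expand $a_\ell=\sum_{k=0}^{r-1}2^ka_\ell^k$ with digit vectors $a_\ell^k\in\{0,1\}^d$. Define a linear form on $U$ and a subspace of $U$ by
$$f_\ell(x_0,x):=x_0+a_\ell\cdot x,\qquad V_\ell:=\operatorname{span}\{(-a_\ell\cdot a_\ell^k,\ a_\ell^k):0\le k<r\}.$$
Then $f_\ell$ vanishes on $V_\ell$.

Suppose that $f_{\ell'}$ also vanishes on $V_\ell$. Then $(a_{\ell'}-a_\ell)\cdot a_\ell^k\equiv0\pmod q$ for all $k$. These integers have absolute value less than $q$, so they are zero. It follows that $(a_{\ell'}-a_\ell)\cdot a_\ell=0$ over the integers. As the two points have equal norm, they coincide. Hence, for $\ell'\ne\ell$, the form $f_{\ell'}$ has exactly $|V_\ell|/q$ zeros on every coset of $V_\ell$.

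Since $|V_\ell|$ divides $\gamma$, the weights
$$w(v):=\sum_{\ell:\,f_\ell(v)=0}\frac{\gamma2^\ell}{|V_\ell|}\qquad(v\in U)$$
are integers, and each is smaller than $\gamma2^L$. The hyperplanes $f_\ell=0$ and $f_\ell=1$ each consist of at least $\rho$ cosets of $V_\ell$. Choose the sets $P_{\ell,s}$ among the cosets in the first, and the sets $Q_{\ell,s}$ among those in the second. In $w(P_{\ell,s})-w(Q_{\ell,s})$, the terms with $\ell'\ne\ell$ cancel, and the term for $\ell$ is $\gamma2^\ell$. □

In the hard instance, each solution with many small moves available also has a neighbor that makes all of them at once. The oracle can always avoid returning that neighbor, so the algorithm is forced to take the small moves one by one.

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $u=\lfloor n/(100\log n)\rfloor$. Let $M=\lfloor1/(10\varepsilon)\rfloor$, $T=ML$, $b=\lceil\log n\rceil$, and $C=w(U)$. For $t=1,\dots,T$, put
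$$\ell(t)=\lfloor(t-1)/M\rfloor,\qquad D_t=\rho\gamma2^{\ell(t)},\qquad H_t=2\sum_{t'\le t}D_{t'}\le4MD_t,$$
and let $H_0=0$.

*The instance.* Choose *keys* $\kappa_0,\dots,\kappa_T\in\{0,1\}^{\lfloor n/5\rfloor}$ and *tags* $\sigma_{t,s}\in\{0,1\}^b$, for $1\le t\le T$ and $1\le s\le\rho$, uniformly and independently.

The ground set consists of $U$, with costs $w$, and several registers, that is, groups of elements used to store binary strings. The elements of the *cost register* have costs $1,2,4,\dots$. A *block register*, a *key register*, and $\rho$ *tag registers* have cost zero.

For $1\le t\le T$ and $I\subseteq[\rho]:=\{1,\dots,\rho\}$, the feasible solution $X(t,I)$ is defined as follows, with $\ell=\ell(t)$.

- Its part in $U$ is $\bigcup_{s\notin I}P_{\ell,s}\cup\bigcup_{s\in I}Q_{\ell,s}$.
- Its cost register holds $C+H_t-w(\bigcup_{s}P_{\ell,s})$.
- Its block register holds $t$, and its key register holds $\kappa_t$.
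- Its $s$-th tag register holds $\sigma_{t,s}$ if $s\in I$, and zero otherwise.

There is one more feasible solution, $X(0,\emptyset)$. Its cost register holds $C$, its key register holds $\kappa_0$, and it has no other elements. Thus
$$c(X(t,I))=C+H_t-|I|D_t/\rho\quad(t\ge1),\qquad c^*=c(X(0,\emptyset))=C.$$

The cost and block registers need at most $n/10+o(n)$ elements each, the key register at most $n/5$, and the tag registers at most $n/50$ together. So $n$ elements suffice, and we pad with unused ones. The vector $c$ does not depend on the keys or tags. The starting solution is $X(T,\emptyset)$.

For $t\ge1$, the neighbors of $X(t,I)$ are:

- $X(t,I)$ itself;
- the *steps* $X(t,I\cup\{s\})$, for $s\notin I$;
- the *shortcut* $X(t,[\rho])$;
- the *exit* $X(t-1,\emptyset)$, provided that $|I|\ge\rho/2$.

The only neighbor of $X(0,\emptyset)$ is itself.

If $|I|<\rho/2$, the shortcut gains more than $D_t/2$. Otherwise the exit gains at least $D_t$. In both cases the neighbor $S'$ in question has $\varepsilon(c(S')-c^*)\le4\varepsilon MD_t<D_t/2$. Hence only $X(0,\emptyset)$ satisfies (3.1). If $\varepsilon\le2^{-n/20}$, then $M\ge u2^u$ for large $n$. In that case $C\le MD_t$ and $\varepsilon c(S')\le5\varepsilon MD_t\le D_t/2$, so only $X(0,\emptyset)$ satisfies (1.1).

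*The oracle.* We merge the two oracles into one, which answers "infeasible" to a query $(S,c')$ with $S\notin\mathcal F$. Otherwise it returns the first step that is better than $S$ under $c'$. If there is none, it returns the exit if the exit is available and better. Failing that, it answers "Yes".

This is a correct implementation of IMPROVE. Different steps change disjoint sets of elements, so under any $c'$ the gain of the shortcut is the sum of the gains of the steps. The shortcut can therefore be better only if some step is.

*The number of calls.* Fix the random bits of an algorithm that makes at most $\tau=\lfloor T\rho/8\rfloor$ calls. We show that it outputs $X(0,\emptyset)$ with probability $o(1)$ over the keys and tags, uniformly in the fixed bits.

Declare block $T$ *open* at the start. Block $t-1$ becomes open when block $t$ is open and the algorithm queries some $X(t,I)$ with $|I|\ge\rho/2$. Modify the oracle so that it answers "infeasible" whenever the block register of the query does not show an open block.

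Until block $t$ opens, the modified run does not depend on $\kappa_t$. The algorithm names at most $\tau+1$ sets, counting its output. The probability that one of them shows a block that is not open, together with the correct key of that block, is therefore at most
$$(\tau+1)2^{-\lfloor n/5\rfloor}\le n^22^{n/10-\lfloor n/5\rfloor}=o(1).$$
Outside this event the original and modified runs agree, and the output can be $X(0,\emptyset)$ only if block $0$ has been opened.

Now fix the keys as well. Given the query, an answer is specified by one of the words "infeasible", "Yes", and "exit", or by a pair $(s,\sigma_{t,s})$. These are at most $\rho2^b+3\le2^{2b}$ possibilities. Hence there are at most $2^{2b\tau}$ answer sequences, and each of them determines all the queries.

A sequence that opens block $0$ includes, for every $t\ge1$, a query $X(t,I)$ with $|I|\ge\rho/2$ that was confirmed to be feasible. Such a sequence fixes the values of at least $T\rho/2$ tags, so it occurs with probability at most $2^{-bT\rho/2}$. Block $0$ is thus opened with probability at most
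$$2^{2b\tau-bT\rho/2}\le2^{-bT\rho/4}=o(1).$$

Averaging over the random bits, we find an instance on which the algorithm succeeds with probability less than $1/2$. Since $T\rho/8\ge L\rho/(160\varepsilon)$, the theorem follows from Lemma 3.2. □

Suppose that $f(n)/\varepsilon$ calls suffice for all $\varepsilon\in(0,1]$ and all costs. Theorems 2.7 and 3.1 show that the best such $f$ is $o(n^2)$ and at least $n^{2-o(1)}$, whether one asks for (1.1) or for (1.2). The exact order of $f$ remains open.

## 4. Extensions and Variants

### 4.1. Exact Neighborhoods and Guaranteed Local Optima

The scheme of Orlin et al. gives a $(1+\varepsilon)$-approximation for exact neighborhoods. A variant of it gives an $(\alpha+\varepsilon)$-approximation when all local optima are $\alpha$-approximate. With our algorithm, the loss is proportional to $\alpha-1$.

**Theorem 4.1.** *Suppose that, for every nonnegative cost vector, every local optimum costs at most $\alpha\ge1$ times the minimum. If $\alpha\varepsilon<1$, the output of Algorithm Intrinsic Local Search satisfies*
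$$c(S^\varepsilon)\le\Big(1+\frac{\alpha-1}{1-\alpha\varepsilon}\Big)c^*.$$
*In particular, for an exact neighborhood, a global optimum can be found with $O(n^2(\log\log n)^2/\log n)$ calls to* IMPROVE.

*Proof.* Let $S^*$ be optimal for $c$, and take $c'$ from Theorem 2.2. By assumption, $c'(S^\varepsilon)-\alpha c'(S^*)\le0$. Each coordinate of $c'$ enters this expression with a coefficient of absolute value at most $\alpha$. Hence
$$c(S^\varepsilon)-\alpha c^*\le\alpha\|c'-c\|_1\le\alpha\varepsilon\,(c(S^\varepsilon)-c^*).$$
Rearranging gives the inequality. For the last statement, take $\alpha=1$ and $\varepsilon=1/2$. □

The last bound counts all calls, and it is smaller than the $O(n^2\log n)$ bound of Deza and Pokutta (2026) on the augmentations of geometric scaling. The neighborhoods in Section 3 are not exact, so Theorem 3.1 gives no lower bound for this special case.

### 4.2. Maximization and Costs of Arbitrary Sign

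Let $c$ be an arbitrary integer vector. Choose $E^-\subseteq E$ so that $c\le0$ on $E^-$ and $c\ge0$ elsewhere. Replace every solution $S$ by $S\triangle E^-$ and every cost $c_e$ by $|c_e|$. This changes the objective by a constant and hence preserves (1.2). So Theorem 2.7 holds for costs of arbitrary sign, provided that the oracle accepts vectors that are nonpositive on $E^-$ and nonnegative elsewhere.

Taking $E^-=E$ covers the maximization of a nonnegative weight function $w$ with maximum $w^*$. The oracle is called with nonnegative weights only, and the output $S$ satisfies
$$w(S')-w(S)\le\varepsilon\min\{w^*-w(S'),\ w(S)-w(S^0)\}\qquad\text{for all }S'\in N(S).$$
The second term implies the usual guarantee $w(S')\le(1+\varepsilon)w(S)$. Theorem 2.7 therefore strengthens the maximization version of the result of Orlin et al. as well.

### 4.3. Moves of Bounded Size

When every move changes at most a fixed number of elements, Orlin et al. obtain (1.1) with $O(\varepsilon^{-1}n\log n)$ calls. We obtain (1.2) with $O(n/\varepsilon)$ calls.

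**Theorem 4.2.** *If $|S\triangle S'|\le k$ whenever $S'\in N(S)$, for a known $k$, then an intrinsic ε-local optimum can be found with $O(\varepsilon^{-1}nk\log(3k))$ calls.*

*Proof.* Keep all counters at zero, and replace $mn$ by $mk$ in line (c) and in Step 2. The statements of Lemma 2.1 on indices and progress hold with $mk$ in place of $mn$.

Suppose that the algorithm stops after a long phase of Step 5 with index $i$. Its output is locally optimal for $p[S^\varepsilon,2^{i+1},0]$, so no neighbor gains more than $k2^{i+1}$. Both terms of the minimum in (2.5) are at least $mk2^i$. Condition (1.2) follows as in Theorem 2.2. In all other cases the output is a local optimum.

In each of Steps 2 and 5, the ordinary moves of the phases with index at most $j$ gain less than $2mk2^j$ in total. So there are $O(mk)$ ordinary moves of scale $j$. Inequality (2.4) now holds with $k$ in place of $n$, and Step 3 never chooses an index. The proof of Lemma 2.4 thus bounds the other calls by $O(|J|\log(mk))$. Finally, Lemma 2.5 gives $|J|\le2n\log(3k)$. □
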